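\documentclass[12pt,onecolumn,conference,compsoc]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\per}{\operatorname{per}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{On the Limits of Dominance Tests for Optimal Symmetric Fix-Free Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary symmetric fix-free code is a set of palindromes in which no word is a prefix of another. Searches for all optimal codes with $n$ codewords discard a candidate when some other code dominates it. Tabatabaei Yazdi and Savari left open whether every code which survives is optimal for some source with $n$ positive probabilities. We show that the answer is negative for $n=41$ and for all sufficiently large $n$, and that comparing a candidate with a bounded number of rivals at once does not repair the test. In the worst case $\Theta(\log n)$ rivals are necessary and sufficient to certify that a code is never optimal. For large $n$, at least $n^{\Omega(\log n)}$ undominated length sequences are never optimal. We also prove the conjecture of the same authors that their search may omit every step which fails to reduce the sum of the codeword lengths.
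\end{abstract}

\section{Introduction}

A single channel error can destroy the parsing of a message encoded with a variable length code. One remedy is a {\em fix-free} code, in which no codeword is a prefix or a suffix of another, so that the message can be decoded from either end. Takishima, Wada and Murakami \cite{twm} studied the {\em symmetric} case, where all codewords are palindromes and one decoding table serves both directions. This paper is about the binary symmetric fix-free codes which minimize the average codeword length.

For one given source such a code can be found by an $A^*$ search \cite{hwh}. The papers \cite{aks,stak} instead build a table which serves all sources with $n$ symbols. They rely on {\em dominance}: if for every $i$ the $i$ shortest words of one code have total length at most that of the $i$ shortest words of another, then the second code is not needed \cite[Lemma~2.1]{stak}. The codes which remain are called {\em dominant}, and for $n=30$ they have only 46 different length sequences. Motivated by the lattice of Huffman length sequences in \cite{pr}, Tabatabaei Yazdi and Savari \cite{ys} showed that every optimal code can be reached from the root code $\{0,11,101,1001,\dots\}$ by a {\em transformation}, each step of which exchanges a codeword for some of its palindromic extensions. They also gave tests which detect dominated codes along the way. Two results from this line of work set the stage for ours.

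\begin{theorem}
\cite[Thm.~2.5]{stak}
An optimal binary symmetric fix-free code with $n$ codewords has no codeword longer than $n$.
\label{thm:known1}
\end{theorem}

\begin{theorem}
\cite[Thm.~14]{ys}
If a shortest transformation from the root code to an optimal code $C$ passes through $S\neq C$, then $C$ has a smaller sum of codeword lengths than $S$.
\label{thm:known2}
\end{theorem}

Two questions are left open in \cite{ys}, and we know of no earlier solution to either. The first is whether every dominant code is optimal for some source. The second is Conjecture~18 of that paper, which strengthens Theorem~\ref{thm:known2} by asserting that the sum falls at every step. Special cases of the conjecture appear in \cite[Thms.~15 and~20]{ys}.

For unrestricted prefix condition codes the first question is easy. A code with Kraft sum one is optimal for a dyadic source, and any other code is beaten on all sources by a single rival. To measure how far palindromes depart from this behavior, say that a family of codes {\em refutes} $C$ if for every source some member of the family is strictly better than $C$. Throughout, sources have positive probabilities.

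In Section~3 we exhibit a dominant code with 41 codewords which is refuted by two rivals. We then prove our main result, Theorem~\ref{thm:lower}: for every large $n$ there are dominant codes which are never optimal, but whose refutation requires $\Omega(\log n)$ rivals. In Section~4 we show that $24\lceil\log_2 n\rceil+5$ rivals suffice for every code which is never optimal, so this order is exact. We finish by proving the conjecture.

The distinction between domination by one rival and by a mixture of rivals is familiar from game theory \cite{pearce}, and our upper bound begins with the usual duality argument for it. We describe a code by the internal nodes of a tree and take the shallowest available leaves, as is done for unequal letter costs in \cite{gy}. The tree itself is implicit in \cite{ys}.

\section{Preliminaries}

Let $n\geq5$. Logarithms are binary, $|w|$ is the length of a word $w$, and $x_+=\max\{x,0\}$. As in \cite{ys}, let $\mathbb{S}_n$ consist of the symmetric fix-free codes with $n$ codewords which omit the word $1$ and have no word longer than $n$. By complementation and Theorem~\ref{thm:known1} nothing is lost by these restrictions, and a {\em code} will mean a member of $\mathbb{S}_n$.

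A {\em source} is a vector $p$ with $p_1\geq\dots\geq p_n>0$. Scaling does not affect comparisons between codes, so we do not normalize $p$. For a set of words $Y$ with sorted lengths $l_1\leq l_2\leq\cdots$, define
\[
\Lambda_Y(i)=\sum_{j\leq i}l_j,\qquad
N_Y(t)=|\{w\in Y:|w|\leq t\}|,\qquad
\Phi_Y(t)=\sum_{w\in Y}(t-|w|)_+ .
\]
With $p_{n+1}=0$, the cost of a code $C$ is
\begin{equation}
E_p(C)=\sum_{i=1}^n p_il_i=\sum_{i=1}^n(p_i-p_{i+1})\Lambda_C(i)
=\sum_{t\geq0}\ \sum_{i>N_C(t)}p_i .
\label{eq:cost}
\end{equation}

The code $C'$ {\em dominates} $C$ if $\Lambda_{C'}\leq\Lambda_C$ and their length sequences differ. For every finite set $Y$ we have
\begin{equation}
\Phi_Y(t)=\max_{0\leq i\leq|Y|}\{it-\Lambda_Y(i)\},\qquad
\Lambda_Y(i)=\max_t\{it-\Phi_Y(t)\}.
\label{eq:dual}
\end{equation}
Hence, for sets of equal size, $\Lambda_{Y'}\leq\Lambda_Y$ is equivalent to $\Phi_{Y'}\geq\Phi_Y$.

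Let $\mathbb{D}_n$ be the set of dominant, i.e., undominated, codes. Let $\mathbb{O}_n$ be the set of those among them which minimize $E_p$ for some source. A code $C$ is {\em never optimal} if there is no source for which it minimizes $E_p$, even with ties allowed. In that case $\rho(C)$ denotes the least size of a family which refutes $C$.

If $\sigma$ is the longest proper palindromic prefix of a palindrome $w$, we call $w$ a {\em child} of $\sigma$. The children of $\sigma$ form the set $\cN(\sigma)$ of \cite{ys}, and $\cN_n(\sigma)$ contains those of length at most $n$. Write $\per(\sigma)\leq|\sigma|$ for the least period of $\sigma$. The next lemma collects elementary facts about palindromes. It uses the theorem of Fine and Wilf \cite{fw}: a word with periods $q,q'$ and length at least $q+q'-\gcd(q,q')$ has period $\gcd(q,q')$.

\begin{lemma}
Let $\sigma$ be a palindrome of length $\ell\geq1$.
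\begin{enumerate}
\item[(a)] For $j\geq0$, exactly $2^{\lceil j/2\rceil}$ palindromes of length $2\ell+j$ begin with $\sigma$. For $0\leq j<\ell$, exactly one palindrome of length $2\ell-j$ begins with $\sigma$ if the prefix of $\sigma$ of length $j$ is a palindrome, and otherwise none does.
\item[(b)] A child $\tau$ of $\sigma$ has $\per(\tau)=|\tau|-\ell$. The shortest child is unique and has length $\ell+\per(\sigma)$. Every grandchild has length at least $\ell+2\per(\sigma)$.
\item[(c)] Every child other than the shortest has length at least $2\ell-\per(\sigma)+2$, and one of these children has length at most $2\ell+1$.
\end{enumerate}
\label{lem:words}
\end{lemma}
\begin{IEEEproof}
A prefix of a palindrome is a palindrome exactly when it is also a suffix. The extensions of length $2\ell+j$ are therefore the words $\sigma z\sigma$ with $z$ a palindrome. An extension of length $2\ell-j$ consists of two copies of $\sigma$ overlapping in $j$ letters. This gives (a). Part (b) follows because a word $w$ has period $q\leq|w|$ exactly when its prefix of length $|w|-q$ is also a suffix.

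For (c), suppose a child has length $\ell+q$ with $\per(\sigma)<q\leq\ell-\per(\sigma)+1$. Both the child and $\sigma$ have period $q$, and the theorem of Fine and Wilf shows that $\per(\sigma)$ divides $q$. The child then has period $\per(\sigma)$ and begins with the shortest child, which is impossible. Finally, if the shortest child begins with $\sigma x$, where $x$ is a bit, then $\sigma\overline{x}\sigma$ begins with a different child.
\end{IEEEproof}

Let $s_1=0$ and $s_j=10^{j-2}1$ for $j\geq2$. Put $R=\{s_1,s_2,\dots\}$ and $R_n=\{s_1,\dots,s_n\}$. The nonempty palindromes other than $1$ form a forest with root set $R$. Call a finite subset $P$ of this forest {\em closed} if it contains the ancestors of its members, and define the prefix-free set
\[
\cL(P)=\Big(R\cup\bigcup_{\sigma\in P}\cN(\sigma)\Big)\setminus P .
\]
Let $G(P)$ consist of $n$ shortest words of $\cL(P)$, with ties broken arbitrarily. Thus $N_{G(P)}=\min\{n,N_{\cL(P)}\}$.

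For a code $C$, let $P(C)$ be the closed set of all proper ancestors of codewords. Then $C\subseteq\cL(P(C))$, and so
\begin{equation}
\Phi_C(t)\leq\Phi_R(t)+\sum_{\sigma\in P(C)}\phi_\sigma(t),
\quad\mbox{where}\quad
\phi_\sigma(t)=\Phi_{\cN(\sigma)}(t)-(t-|\sigma|)_+ .
\label{eq:phi}
\end{equation}
Equality holds if $C$ contains all words of $\cL(P(C))$ shorter than $t$. The appendix tabulates $\phi_\sigma$ for the words of lengths two to five which begin with $1$. Longer words are covered by the following result.

\begin{lemma}
If $|\sigma|\geq6$ and $t\leq12$, then $\phi_\sigma(t)\leq0$.
\label{lem:long}
\end{lemma}
\begin{IEEEproof}
Only children of length at most 11 matter, and there is at most one of each length. The claim is clear if there is at most one in all. Otherwise Lemma~\ref{lem:words} gives $|\sigma|+\per(\sigma)\leq10$ and $2|\sigma|-\per(\sigma)+2\leq11$. Hence $|\sigma|=6$ and $\per(\sigma)\geq3$, so $\phi_\sigma(12)\leq3+2+1-6=0$. The claim follows because $\phi_\sigma$ vanishes for $t\leq6$ and is convex for $t\geq6$.
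\end{IEEEproof}

Observe that if $Q\subseteq P(C)$ is closed, then every word of $C$ has a prefix in $\cL(Q)$. We will use this to fix the short words of a rival code.

\begin{lemma}
Let $C$ and $C'$ be codes with sorted lengths $(l_i)$ and $(l_i')$, and let $Q\subseteq P(C)\cap P(C')$ be closed. Suppose that $C$ contains all words of $\cL(Q)$ shorter than $k$ and that $C'$ does not. Then there is a first index $i$ with $l_i'\neq l_i$, and it satisfies $l_i<k$ and $l_i'>l_i$.
\label{lem:first}
\end{lemma}
\begin{IEEEproof}
Let $t<k$ be the least length of a word in $\cL(Q)\setminus C'$. Both codes contain all words of $\cL(Q)$ shorter than $t$, so their codewords of length at most $t$ lie in $\cL(Q)$. The codes therefore agree below length $t$, and $C'$ has fewer words of length $t$.
\end{IEEEproof}

\section{Dominant Codes which are Never Optimal}

We begin with an example which can be checked by hand.

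\begin{theorem}
For $n=41$, the code $C=G(\{11,101,10101\})$ is dominant and never optimal. In particular, $\mathbb{O}_{41}\neq\mathbb{D}_{41}$.
\label{thm:example}
\end{theorem}
\begin{IEEEproof}
Let $C_1=G(\{11,101\})$ and $C_2=G(\{11,101,11011\})$. In all three codes the words of length at most four are $0$, $111$ and $1001$. Table~\ref{table:children} gives
\[
\begin{array}{c|cccccccc}
t&5&6&7&8&9&10&11&12\\ \hline
N_C(t)&5&8&13&17&23&30&41&41\\
N_{C_1}(t)&6&9&13&17&23&29&39&41\\
N_{C_2}(t)&5&8&12&17&24&31&41&41
\end{array}
\]
By (\ref{eq:cost}),
\begin{align*}
E_p(C)-E_p(C_1)&=p_6+p_9-p_{30}-p_{40}-p_{41},\\
E_p(C)-E_p(C_2)&=p_{24}+p_{31}-p_{13}.
\end{align*}
The first difference plus twice the second is at least $p_{31}>0$. Hence $\{C_1,C_2\}$ refutes $C$.

Next suppose that $\Phi_{C'}\geq\Phi_C$. Taking $t=2$ shows that $0\in C'$, so all words of $P(C')$ begin with $1$. For $C$, (\ref{eq:phi}) is an equality when $t\leq12$. Therefore
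\[
\sum_{\sigma\in P(C')}\phi_\sigma(t)\ \geq\ -2,\ -3,\ 5,\ 14,\ 78
\quad\mbox{for}\quad t=4,\ 5,\ 8,\ 9,\ 12,
\]
respectively. We apply Table~\ref{table:children} and Lemma~\ref{lem:long} to these inequalities in the following order.
\begin{itemize}
\item The value $t=9$ forces $11,101\in P(C')$.
\item The value $t=4$ excludes $111$, and hence its descendants.
\item The value $t=5$ excludes $1001$.
\item The value $t=8$ excludes $10001$ and $11011$.
\item The value $t=12$ forces $10101\in P(C')$.
\end{itemize}
Any other word of $P(C')$ has length at least six. Thus $\Phi_{C'}(t)\leq\Phi_C(t)$ for $t\leq12$, and equality must hold. Taking differences gives $N_{C'}(t)=N_C(t)$ for $t\leq11$. Since $N_C(11)=41$, the codes have the same length sequence.
\end{IEEEproof}

In this example $C$ can match $C_2$ only if the probabilities decay, and it can match $C_1$ only if they do not decay much. Our main construction has $\Theta(\log n)$ rivals like $C_2$, each of which forces a decay by a factor of two. The difficulty is to show that no small family of codes, however chosen, has the same effect.

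\begin{theorem}
There are constants $c>0$ and $n_0$ with the following property. For all integers $n\geq n_0$ and $1\leq r\leq c\log n$, there are at least $2^{c(\log n)^2/r}$ different length sequences of codes $C\in\mathbb{D}_n$ which are never optimal and satisfy $\rho(C)>r$.
\label{thm:lower}
\end{theorem}
\begin{IEEEproof}
Throughout the proof $n$ exceeds an absolute constant. Let
\[
Q=\{11,\ 101,\ 111,\ 1001\},\qquad B=\cL(Q),
\]
and let $H$ be the least integer with $N_B(H)\geq n$.

If a palindrome $z$ does not contain $00$, then $1001z1001$ is a child of $1001$, because $1001$ occurs in it only at the two ends. We can form the left half of $z$ from blocks $01$ and $11$ and pad the center with ones. Hence for $t\geq8$,
\begin{equation}
\mbox{$1001$ has at least $2^{t/4-3}$ children of length $t$.}
\label{eq:many}
\end{equation}
Together with the Kraft inequality this gives $\log n\leq H=O(\log n)$. Note also that $111$ has the child $1110^{t-6}111$ for each $t\geq7$. Define
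\[
a=\lceil0.35H\rceil,\qquad b=\lfloor0.46H\rfloor,\qquad
\beta=2^{1/100},\qquad K=1+\sum_{d\geq1}d^2\beta^{-d}.
\]

Consider $\sigma\in B$ of length $\ell\geq a$. Its {\em type} $T(\sigma)$ is the set of lengths of its ancestors, which is one of
\[
\emptyset,\quad\{2\},\quad\{3\},\quad\{2,3\},\quad\{4\}.
\]
The last two types belong to the children of $111$ and of $1001$, respectively. Since $\per(\sigma)\geq\ell-4$, every grandchild of $\sigma$ has length at least $3\ell-8>H$. By Lemma~\ref{lem:words}(a), the children of $\sigma$ up to length $H$ therefore consist of
\begin{equation}
\begin{array}{l}
\mbox{one word of length $2\ell-j$ for each $j\in T(\sigma)$, and}\\
\mbox{$2^{\lceil j/2\rceil}$ words of length $2\ell+j$ for each $j\geq-1$.}
\end{array}
\label{eq:children}
\end{equation}

Let $A$ be a positive integer with
\begin{equation}
(AK)^r\leq\beta^H .
\label{eq:A}
\end{equation}
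For each $\ell\in\{a,\dots,b\}$ choose $x_\ell\in\{1,\dots,A\}$. Let $X$ consist of $x_\ell$ children of $1001$ of length $\ell$ for each such $\ell$; there are enough by (\ref{eq:many}). Our code is
\[
C=G(Q\cup X).
\]
Write $N=N_C$, and let $L$ be the maximum codeword length of $C$.

Every word of $B$ with length in $[a,b]$ has a child of length at most $H$. Hence $G(Q\cup X')$ has maximum length at most $H$, and is a code, for any set $X'$ of such words. On the other hand, the words of $X$ have only $O(AH2^{H/2-a})=O(H2^{0.16H})$ children of length at most $H$. By (\ref{eq:many}) this is fewer than the number of words of length $H-1$ in $B$, so $N(H-2)<N_B(H-1)<n$. Thus
\[
H-1\leq L\leq H.
\]
The code $C$ contains all words of $\cL(Q\cup X)$ shorter than $L$, including $s_t$ for $5\leq t<L$.

\begin{lemma}
The code $C$ is never optimal.
\label{lem:never}
\end{lemma}
\begin{IEEEproof}
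Suppose that $C$ minimizes $E_p$, and put $\hat p_t=p_{N(t)}$. For $a\leq\ell\leq b$, obtain $X'$ from $X$ by exchanging one word of length $\ell$ for a child of $111$ of that length. Let $C'=G(Q\cup X')$. By (\ref{eq:children}), the exchange removes a word of length $2\ell-4$ and supplies words of lengths $2\ell-3$ and $2\ell-2$. Therefore
\[
0\leq E_p(C')-E_p(C)=p_{N(2\ell-4)}-\sum_{t=2\ell-2}^{L-1}p_{N(t)+1}
\leq\hat p_{2\ell-4}-2\hat p_{2\ell}.
\]
Using $\ell=a,a+2,\dots$ in turn, we obtain
\begin{equation}
\hat p_{2a-4}\geq2^{\lfloor(b-a)/2\rfloor}\,\hat p_{2b-4}.
\label{eq:decay}
\end{equation}

Now obtain $X''$ by deleting one word of length $b$ from $X$, and let $C''=G(Q\cup X'')$. The difference $N_{C''}(t)-N(t)$ equals one for $b\leq t\leq2b-5$, a range which contains $t=2a-5$. It is zero for $t<b$, for $t=2b-4$, and for $t\geq H$. For the remaining $t$ its absolute value is $O(2^{t/2-b})$, and the probabilities which it contributes to (\ref{eq:cost}) have indices above $N(2b-4)$. Hence
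\[
E_p(C'')-E_p(C)\leq-\hat p_{2a-4}+O(2^{H/2-b})\,\hat p_{2b-4}.
\]
We have $(b-a)/2=0.055H+O(1)$ and $H/2-b=0.04H+O(1)$. By (\ref{eq:decay}) the right-hand side is negative, which is a contradiction.
\end{IEEEproof}

\begin{lemma}
Given at most $r$ codes whose length sequences differ from that of $C$, there is a source for which $C$ is strictly better than all of them.
\label{lem:survive}
\end{lemma}
\begin{IEEEproof}
Call a rival {\em aligned} if it contains all words of $B$ shorter than $a$. We first construct a source which defeats the aligned rivals, and afterwards modify it to defeat the others.

For an aligned rival $C'$, put $X'=P(C')\cap B$ and $Y'=\cL(Q\cup X')$. All words of $X'$ have length at least $a$, so their grandchildren are longer than $H$. Hence every word of $C'$ of length at most $H$ lies in $Y'$, and
\begin{equation}
N_{C'}(t)\leq N_{Y'}(t),\qquad t\leq H.
\label{eq:Y}
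\end{equation}
If $X'$ has a word of length at most $b$ whose type is not $\{4\}$, let $\lambda$ be the least length of such a word, and {\em mark} the number $2\lambda-3$. Let $t_1>\dots>t_m$, where $m\leq r$, be the numbers marked by the aligned rivals, and let $t_0=L$. Define
\[
\kappa_i=(AK)^i\beta^{L-t_i},\qquad
u(t)=\sum_{i=0}^m\kappa_i(t_i-t)_+ .
\]
For $i\geq1$ the choice of $K$ gives
\begin{equation}
A\sum_{t>t_i}u(t)\leq A\sum_{j<i}\kappa_j(t_j-t_i)^2
\leq\frac{\kappa_i}{K}\sum_{d\geq1}d^2\beta^{-d}
<\kappa_i\leq u(t_i-1)-u(t_i).
\label{eq:kink}
\end{equation}
By (\ref{eq:A}) we have $m+1\leq H$, $\kappa_i\leq\beta^{2H}$ and $|X|\leq H\beta^H$. Thus
\begin{equation}
|X|\,u(0)\leq H^32^{0.03H}.
\label{eq:small}
\end{equation}

Next define, for integers $t$,
\[
v(t)=u(t)+\sum_{j\geq-1}2^{\lceil j/2\rceil}u(2t+j),\qquad
w_t=v(t)-v(t+1),
\]
\[
f_t=\tfrac12\min\{w_{t-1}-w_t,\ w_t-w_{t+1}\}.
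\]
The function $v$ is convex and nonincreasing, and it equals $u$ for $t\geq2a-4$. Hence $w_t$ is nonincreasing, positive for $t<L$, and zero for $t\geq L$. Moreover $0\leq f_t\leq w_t$.

For $t\leq b+1$, the summand with $j=L-2t$ and the term $i=0$ of $u$ show that $v$ has second difference $w_{t-1}-w_t\geq2^{L/2-t+1}$ at $t$. Consequently,
\begin{equation}
f_t\geq2^{L/2-b-1}\geq2^{0.04H-2},\qquad t\leq b.
\label{eq:large}
\end{equation}

Our source is $p_i=(w_{l_i-1}+w_{l_i})/2$, where $(l_i)$ is the length sequence of $C$. It is positive and nonincreasing. It satisfies $p_i\geq w_t+f_t$ for $i\leq N(t)$ and $p_i\leq w_t-f_t$ for $i>N(t)$. By (\ref{eq:cost}),
\[
E_p(C')-E_p(C)\geq\sum_{t=0}^{L-1}
\Big(w_t\big(N(t)-N_{C'}(t)\big)+f_t\big|N(t)-N_{C'}(t)\big|\Big).
\]
Each summand is nonincreasing in $N_{C'}(t)$, so by (\ref{eq:Y}) we may replace $C'$ with $Y'$ on the right. Writing $V(Y)=\sum_{y\in Y}v(|y|)=\sum_tw_tN_Y(t)$, we find
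\begin{equation}
E_p(C')-E_p(C)\geq V(C)-V(Y')+\sum_{t=0}^{L-1}f_t\,|N(t)-N_{Y'}(t)|.
\label{eq:main}
\end{equation}

By (\ref{eq:children}) and the definition of $v$, replacing a word $\sigma\in B$ of length $\ell\geq a$ by its children changes $V$ by
\[
\gamma(\sigma)=\sum_{j\in T(\sigma)}u(2\ell-j)-u(\ell).
\]
Since $t_i+8<3\ell$, we have $2(t_i-2\ell+4)_+\leq(t_i-\ell)_+$, with strict inequality if $\ell<t_i$. It follows that $-u(0)\leq\gamma(\sigma)\leq0$, and that $\gamma(\sigma)<0$ if $\ell<L$. Furthermore,
\begin{equation}
V(C)-V(Y')=\sum_{\sigma\in X}\gamma(\sigma)-\sum_{\sigma\in X'}\gamma(\sigma).
\label{eq:V}
\end{equation}
Let $x_\ell'$ be the number of words of length $\ell$ in $X'$. We show that $E_p(C')>E_p(C)$ in each of three cases.
\begin{enumerate}
\item $x_\ell'\neq x_\ell$ for some $\ell\in[a,b]$: For the least such $\ell$ we have $N_{Y'}(\ell)\neq N(\ell)$, because all children in (\ref{eq:children}) are longer than $b$. By (\ref{eq:small}), (\ref{eq:large}) and (\ref{eq:V}), the right-hand side of (\ref{eq:main}) is at least $2^{0.04H-2}-H^32^{0.03H}>0$.

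\item These counts agree, and $C'$ marked $t_i=2\lambda-3$: Pair the words of $X$ with words of $X'$ of equal length. A pair of equal type contributes zero to (\ref{eq:V}). Any other pair has length $\ell\geq\lambda$ and contributes at least
\[
\big(u(2\ell-4)-u(2\ell-3)\big)-u(2\ell-2).
\]
There is such a pair of length $\lambda$, and there are at most $A$ pairs of each length. The unpaired words of $X'$ make nonnegative contributions. Hence (\ref{eq:V}) is at least $u(t_i-1)-u(t_i)-A\sum_{t>t_i}u(t)$, which is positive by (\ref{eq:kink}).

\item These counts agree, and $C'$ marked no number: If $X'$ has a word with length strictly between $b$ and $L$, then (\ref{eq:V}) is positive. Otherwise $N_{Y'}(t)=N(t)$ for $t<L$, and so $N_{C'}\leq N$ everywhere. Since the length sequences differ, $C'$ is then worse than $C$ for every source.
\end{enumerate}

It remains to treat the rivals which are not aligned. Consider the list of indices
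\[
(i_1,\dots,i_J)=\big(1,\ N_B(9),\ 2,\ 3,\ \dots,\ N_B(a-1)\big).
\]
An aligned rival has $\Lambda_{C'}=\Lambda_C$ at all of them. We claim that any other rival differs from $C$ somewhere in the list, and has $\Lambda_{C'}>\Lambda_C$ at the first such place.

This is clear if $0\notin C'$. Suppose that $0\in C'$. By Table~\ref{table:children} and Lemma~\ref{lem:long}, the words of the forest which begin with $1$ and have $\phi_\sigma(10)>0$ are exactly those of $Q$. Thus (\ref{eq:dual}) and (\ref{eq:phi}) give
\[
\Lambda_{C'}(i_2)\geq10i_2-\Phi_{C'}(10)\geq10i_2-\Phi_B(10)=\Lambda_C(i_2),
\]
with equality only if $Q\subseteq P(C')$. In the case of equality the claim follows from Lemma~\ref{lem:first} with $k=a$.

By (\ref{eq:cost}), for any $Z>0$ the function $E_p(\cdot)+\sum_{j=1}^JZ^{J+1-j}\Lambda_{(\cdot)}(i_j)$ is the cost function of a source. The added terms do not affect comparisons of $C$ with aligned rivals. For large $Z$ they make $C$ strictly better than each remaining rival.
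\end{IEEEproof}

A code which dominated $C$ would be at least as good as $C$ for every source. Lemmas~\ref{lem:never} and~\ref{lem:survive} therefore show that $C\in\mathbb{D}_n$, that $C$ is never optimal, and that $\rho(C)>r$.

To count these codes, choose $c\leq1/2000$ so small that $r\leq c\log n$ implies $\beta^{H/(2r)}\geq2K$. Then $A=\lfloor\beta^{H/r}/K\rfloor$ satisfies (\ref{eq:A}) and $A\geq\beta^{H/(2r)}$. For $a\leq\ell\leq b$ the code $C$ has exactly $x_\ell$ fewer words of length $\ell$ than $B$. Different choices of $(x_\ell)$ thus give different length sequences, and their number is
\[
A^{b-a+1}\geq\beta^{H^2/(20r)}\geq2^{c(\log n)^2/r}.
\]
\end{IEEEproof}

{\em Comment:} With $r=1$, the theorem shows that for large $n$ a table of all dominant length sequences has $n^{\Omega(\log n)}$ entries which are optimal for no source. The same remains true after deleting every entry which can be refuted by a fixed number of rivals.

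\section{Discarding Candidates in the Search for Optimal Codes}

We next show that the number of rivals in Theorem~\ref{thm:lower} has the largest possible order.

\begin{theorem}
If $C\in\mathbb{S}_n$ is never optimal, then $\rho(C)\leq24\lceil\log n\rceil+5$. Consequently, the maximum of $\rho(C)$ over such codes is $\Theta(\log n)$.
\label{thm:upper}
\end{theorem}
\begin{IEEEproof}
Let $h=\lceil\log n\rceil$. Call a code {\em reduced} if no code has a different length sequence which is termwise at most its own. If $C$ is not reduced then $\rho(C)=1$, so assume that it is. In a reduced code, every word of the forest which is shorter than the longest codeword is a prefix or an extension of a codeword, since it could otherwise replace the longest one.

For a code $S$, let $k(S)$ be the least length of a word in $P(S)\setminus\{0\}$, or infinity if there is none.

\begin{lemma}
Let $S$ be reduced with $k=k(S)$ finite. Then its codewords have length at most $2k+8h$. If $k\geq8h+3$, then every word of $P(S)\setminus\{0\}$ is $s_j$ or its complement $\overline{s_j}$ for some $k\leq j\leq k+4h$.
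\label{lem:shape}
\end{lemma}
\begin{IEEEproof}
The children of $0$ are the words $\overline{s_j}$ with $j\geq2$, so $P(S)$ contains $s_k$ or $\overline{s_k}$. Fix two numbers in $\{1,2,3\}\setminus\{k-2\}$. For each palindromic sequence $(d_1,\dots,d_{2h})$ over these two numbers, the word
\[
s_k\,0^{d_1}1\,0^{d_2}1\cdots1\,0^{d_{2h}}\,s_k
\]
contains $s_k$ only at its ends. Hence $s_k$, and likewise $\overline{s_k}$, has at least $2^h\geq n$ children of length at most $2k+8h$. Choose $n$ such children of the word which lies in $P(S)$. No codeword is a proper prefix of any of them. If $S$ had a codeword longer than $2k+8h$, each of them would therefore be a prefix of a different codeword. They would form a termwise shorter code, which is a contradiction.

By Lemma~\ref{lem:words}(b), the children of $s_j$ and $\overline{s_j}$ have length at least $2j-1$, and their grandchildren have length at least $3j-2$. The second assertion follows because $2k+8h<3k-2$ when $k\geq8h+3$.
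\end{IEEEproof}

Write $k=k(C)$ and $N=N_C$, and let $L$ be the maximum codeword length of $C$. Since $C$ is never optimal, (\ref{eq:cost}) shows that the inequalities
\[
\nu\geq0,\qquad\sum_i\nu_i\big(\Lambda_{C'}(i)-\Lambda_C(i)\big)\geq0
\quad\mbox{for all reduced $C'$}
\]
imply $\nu_n\leq0$. By Farkas' lemma \cite{sch} there is a probability distribution on reduced codes $C'$ for which $D(i)=\mathbb{E}\,\Lambda_{C'}(i)-\Lambda_C(i)$ satisfies
\begin{equation}
D(i)\leq0\quad\mbox{for all $i$},\qquad D(n)<0.
\label{eq:mix}
\end{equation}
Conversely, the support of any distribution satisfying (\ref{eq:mix}) refutes $C$.

Between consecutive values of $N$, the function $\Lambda_C$ is linear and each $\Lambda_{C'}$ is convex. It is therefore enough to have (\ref{eq:mix}) at the indices $N(1),\dots,N(L)$. By Carath\'eodory's theorem \cite{sch}, any $d$ expectations can be preserved on a subset of the support of size at most $d+1$. Thus $\rho(C)\leq L+1$, and Lemma~\ref{lem:shape} finishes the proof if $k\leq8h+2$.

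Assume that $k\geq8h+3$, possibly with $k=\infty$. Let $Q_0=P(C)\cap\{0\}$ and $e=1+|Q_0|$. The set $\cL(Q_0)$ has $e$ words of each length at least two, and $C$ contains all its words shorter than $\min\{k,L\}$. We claim that every code $C'$ in the support contains these words as well.

First we check that $Q_0\subseteq P(C')$. At most one word from each of the chains $11,111,1111$ and $00,000,0000$ is a codeword. Hence the first five lengths of a code $S$ are termwise at least $(2,2,3,3,4)$ if $0\in P(S)$, and at least $(1,2,3,4,5)$ otherwise. If $Q_0=\{0\}$ then $\Lambda_C(5)=14$, so $D(5)\leq0$ forces $0\in P(C')$ throughout the support. Now if the claim failed, the smallest index supplied by Lemma~\ref{lem:first} for a code in the support would have $D(i)>0$. This proves the claim.

If $k=\infty$, the claim gives $D(n)\geq0$, so $k$ is finite. Every $C'$ in the support then has $k(C')\geq k$, and
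\[
\delta_{C'}(t)=\Lambda_{C'}(N(t))-\Lambda_C(N(t))
\]
vanishes for $t<k$. Put $t_-=k+4h$ and $t_+=2k-3-4h\geq t_-$. We show that $\delta_{C'}$ is convex on $[t_-,t_+]$.

Since $L\geq2k-1$, Lemma~\ref{lem:shape} implies that $C$ has exactly $e$ words of each length in $(t_-,2k-2]$. The codewords of $C$ and $C'$ of length at most $2k-2$ lie in $\cL(Q_0)$. By Lemma~\ref{lem:shape} again, $P(C')$ contains at most $e(4h+1)$ words of $\cL(Q_0)$. As $C'$ is reduced,
\begin{align*}
N_{C'}(2k-2)&\geq\min\{n,\ N_{\cL(Q_0)}(2k-2)-e(4h+1)\}\\
&\geq N(2k-2)-e(4h+1)=N(t_+).
\end{align*}
Thus no length occurs more than $e$ times among the first $N(t_+)$ words of $C'$. For $N(t_-)<i\leq N(t_+)-e$, the sorted lengths of $C'$ and $C$ therefore satisfy $l_{i+e}'\geq l_i'+1$ and $l_{i+e}=l_i+1$. The increments of $\delta_{C'}$ on $[t_-,t_+]$ are nondecreasing, as required.

It now suffices to preserve $D(N(t))$ for $t\in[k,t_-]\cup[t_+,L]$. There are at most $(4h+1)+(12h+4)$ such integers, so in this case $\rho(C)\leq16h+6$. The last assertion of the theorem follows from Theorem~\ref{thm:lower}.
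\end{IEEEproof}

We turn to the search procedure of \cite{ys}. For codes $S,S'$ and $\pi\in S$, write $S\overset{\pi}{\Rightarrow}S'$ if $S'$ consists of $n$ shortest words of $(S\setminus\{\pi\})\cup\cN_n(\pi)$. We say that this step {\em replaces} $\pi$. A transformation is a sequence of such steps.

\begin{theorem}
Suppose that $S\overset{\pi}{\Rightarrow}S'$ and $\Lambda_{S'}(n)\geq\Lambda_S(n)$. Then $S'\notin\mathbb{D}_n$, and $S'$ lies on no shortest transformation from $R_n$ to a code in $\mathbb{D}_n$.
\label{thm:prune}
\end{theorem}
\begin{IEEEproof}
Fix $C\in\mathbb{D}_n$ with maximum codeword length $L$. Each word of $P(C)$ is a prefix of at least two codewords, since otherwise it could take the place of its one extension in $C$.

Say that a prefix-free subset $Y$ of the forest {\em covers} $C$ if every codeword has a prefix in $Y$. Call a word of $Y$ {\em idle} if it is a prefix of no codeword. An idle word does not extend a codeword either, so its length is at least $L$ because $C$ is dominant. The other words of $Y$ number at most $n$ and have length at most $L$.

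We first recover for dominant codes a fact shown for optimal codes in \cite[Thm.~5 and Lemma~7]{ys}. The code $R_n$ covers $C$. Any covering code other than $C$ contains a word of $P(C)$. By the preceding paragraph we can replace this word and break ties so that the new code still covers $C$. Hence $C$ can be reached in at most $|P(C)|$ steps. On the other hand, a word outside $R_n$ can enter a code only when its parent is replaced. The shortest transformations from $R_n$ to $C$ therefore replace exactly the words of $P(C)$.

Suppose that $S'$ lies on one of them, where $S'=C$ is allowed. Since $S'$ contains a child of $\pi$, that transformation replaces $\pi$, and so $\pi\in P(C)$. Also $S'$ covers $C$, and hence so does $S$. Let $\pi$ be a prefix of $j\geq2$ words of $C$. As $|S|=|C|$, the code $S$ has distinct idle words $z_2,\dots,z_j$, which we list in order of length. There are two cases.
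\begin{enumerate}
\item $\pi$ has a proper extension in $P(C)$: Let $\tau$ be a longest one, and let $\tau'$ be its parent. Two children of $\tau$ lie in $C$. Since $|\tau'|\geq|\pi|$ and $\per(\tau)\geq\per(\pi)$, Lemma~\ref{lem:words} gives
\[
L\geq2|\tau|-\per(\tau)+2=2|\tau'|+\per(\tau)+2\geq2|\pi|+\per(\pi)+2 .
\]
By the same lemma, two shortest children $c_1,c_2$ of $\pi$ belong to $\cN_n(\pi)$ and satisfy
\[
|c_1|+|c_2|\leq3|\pi|+\per(\pi)+1<|\pi|+L\leq|\pi|+|z_2|.
\]

\item $\pi$ has no proper extension in $P(C)$: Its extensions in $C$ are then children $c_1,\dots,c_j$, which we list in order of length. We claim that
\[
|c_1|+\dots+|c_j|<|\pi|+|z_2|+\dots+|z_j|.
\]
Suppose not. Since $|z_i|\geq L\geq|c_i|$ for $i\geq2$, we would have $|\pi|+|z_2|+\dots+|z_i|\leq|c_1|+\dots+|c_i|$ for every $i\leq j$, strictly for $i=1$. By (\ref{eq:dual}) and the additivity of $\Phi$, the code $(C\setminus\{c_1,\dots,c_j\})\cup\{\pi,z_2,\dots,z_j\}$ would dominate $C$.
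\end{enumerate}
In both cases some $n$ words of $(S\setminus\{\pi\})\cup\cN_n(\pi)$ have a smaller total length than $S$. Therefore $\Lambda_{S'}(n)<\Lambda_S(n)$, contrary to the hypothesis.
\end{IEEEproof}

Since $\mathbb{O}_n\subseteq\mathbb{D}_n$, Theorem~\ref{thm:prune} proves the first assertion of \cite[Conj.~18]{ys}. The second assertion is that if $\overline{\pi}\in S$ and $S\overset{\overline{\pi}}{\Rightarrow}S''$, then $S''$ is likewise neither optimal nor on a shortest transformation to an optimal code. Complementation maps $\cN_n(\pi)$ onto $\cN_n(\overline{\pi})$, so $S''$ has the same length sequence as $S'$ and the theorem applies to it too. The conjecture therefore holds in full.

{\em Remark:} Theorem~\ref{thm:prune} also shows that the pruned search still reaches every dominant code, including those of Section~3 which are never optimal. We have not determined the least $n$ with $\mathbb{O}_n\neq\mathbb{D}_n$, nor the best constants in Theorems~\ref{thm:lower} and~\ref{thm:upper}.

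\section*{Appendix}

Nine palindromes of lengths two to five begin with $1$. Their children of length at most 11 are listed below. Table~\ref{table:children} counts these children by length and gives the resulting values of $\phi_\sigma$.

{\small\raggedright
\begin{itemize}
\item $11$: 111, 11011, 110011, 1100011, 1101011, 11000011, 110000011, 110010011, 110101011, 1100000011, 1101001011, 11000000011, 11000100011, 11001010011, 11010001011, 11010101011.
\item $101$: 10101, 101101, 1011101, 10100101, 10111101, 101000101, 101111101, 1010000101, 1011001101, 1011111101, 10100000101, 10100100101, 10110001101, 10111111101.
\item $111$: 1111, 1110111, 11100111, 111000111, 111010111, 1110000111, 1110110111, 11100000111, 11100100111, 11101010111.
\item $1001$: 1001001, 10011001, 100101001, 100111001, 1001111001, 10010001001, 10010101001, 10011011001, 10011111001.
\item $1111$: 11111, 111101111, 1111001111, 11110001111, 11110101111.
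\item $10001$: 100010001, 1000110001, 10001010001, 10001110001.
\item $10101$: 1010101, 1010110101, 10101110101.
\item $11011$: 11011011, 110111011, 1101111011, 11011111011.
\item $11111$: 111111, 11111011111.
\end{itemize}
}

\begin{table}[h!]
\caption{Children of Short Palindromes and Values of $\phi_\sigma$}
\label{table:children}
\begin{center}
$\begin{array}{|l|ccccccccc|rrrrrr|}\hline
&\multicolumn{9}{c|}{\mbox{number of children of length}}&\multicolumn{6}{c|}{\phi_\sigma(t)\mbox{ for }t=}\\
\sigma&3&4&5&6&7&8&9&10&11&4&5&8&9&10&12\\ \hline
11&1&0&1&1&2&1&3&2&5&-1&-1&6&11&19&44\\
101&0&0&1&1&1&2&2&3&4&-1&-2&1&5&11&33\\
111&0&1&0&0&1&1&2&2&3&-1&-1&0&2&6&21\\
1001&0&0&0&0&1&1&2&1&4&0&-1&-3&-2&1&13\\
1111&0&0&1&0&0&0&1&1&2&0&-1&-1&-1&0&6\\
10001&0&0&0&0&0&0&1&1&2&0&0&-3&-4&-4&0\\
10101&0&0&0&0&1&0&0&1&1&0&0&-2&-2&-2&1\\
11011&0&0&0&0&0&1&1&1&1&0&0&-3&-3&-2&3\\
11111&0&0&0&1&0&0&0&0&1&0&0&-1&-1&-1&0\\ \hline
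\end{array}$
\end{center}
\end{table}

\end{document}
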